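# Ranking all nodes and links under the grand coalition connectivity game: a recursive contraction approach to the position value

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Networks; Ranking; Sampling; Network reliability

**Abstract.** The position value of the grand coalition connectivity game has been proposed for ranking the nodes and links of a network. Its components add up to one, so a fixed error in each component may say nothing about a large network. We ask what it costs to estimate the whole vector with *total* absolute error at most $\varepsilon$. Permutation sampling can require a number of permutations proportional to the number of nodes. We give a randomized procedure that, for every connected network with $n$ nodes and $m$ links, every $\beta\in(0,1]$ and any fixed confidence level, runs in time $(m+n^{5/4+\beta})(\varepsilon^{-1}\ln n)^{O(1/\beta)}$. It estimates the Shapley values of all links and all weighted position values of this game simultaneously. For fixed accuracy, the time is $m^{1+o(1)}+n^{5/4+o(1)}$.

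## 1. Introduction

This paper studies the cost of estimating the position value for an entire network. The position value (Meessen, 1988; Borm et al., 1992) first assigns to each link its Shapley value in a game played by the links, and then divides that amount between the two endpoints. Algaba and Saavedra-Nieves (2024) propose it as a centrality measure that ranks nodes and links together. One of their two games, the grand coalition connectivity game, depends only on the graph. Its link game is the spanning connectivity game, whose Shapley value is #P-hard to compute on multigraphs (Aziz et al., 2009). In reliability theory, this value is the structural importance of Barlow and Proschan (1975).

Exact results exist for special networks. See Cesari and Ferrari (2015) for the position value, and van der Zanden et al. (2022) for connectivity games on the nodes of graphs of small treewidth. For general networks, Algaba and Saavedra-Nieves sample permutations of the links, following Castro et al. (2009), and bound the error at each node separately. A ranking, however, concerns all nodes, and the average node has value $1/n$. We therefore measure the sum of the absolute errors. Under this criterion, permutation sampling needs at least $n/4$ permutations even on a cycle. *Is quadratic time necessary to estimate the whole position value?*

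We show that it is not, for any connected network. At fixed accuracy and confidence, time $m^{1+o(1)}+n^{5/4+o(1)}$ suffices. If $m\ge n^{5/4+\beta}$ for a fixed $\beta>0$, the time is within a polylogarithmic factor of that needed to write down the answer. To our knowledge, no subquadratic bound was known for general sparse networks.

The closest algorithmic work concerns the probability that a network disconnects under random link failures. Using the recursive contraction of Karger and Stein (1996), Karger (2016, 2020) reduced the time for estimating this probability to $\tilde O(n^2)$. Cen et al. (2024) obtained $m^{1+o(1)}+\tilde O(n^{3/2})$, and Cen et al. (2025) obtained $m^{1+o(1)}$. Those algorithms estimate one number. We need the integrals of all $m$ partial derivatives of that probability, and calling them once per link takes at least quadratic time. We borrow their use of recursive contraction and sparsification, together with random signs as used by Spielman and Srivastava (2011).

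Our contribution is an analysis that controls the errors of all links together. It rests on two facts. Roughly stated, after a fraction $\theta$ of the time needed to connect the network:

- about $n^{\theta}$ different histories represent the links well enough, by a variant of the restricted hypercontractivity of Nourdin et al. (2020);
- each history has on average at most about $n^{\sqrt{1-\theta}}$ components, whatever the network.

The exponent $5/4$ is the maximum of $\theta+\sqrt{1-\theta}$.

Section 2 collects definitions and tools. Section 3 discusses the error criterion. Section 4 presents and analyzes the estimator, and Section 5 derives the consequences for rankings. Section 6 states the limitations and open questions.

## 2. Preliminaries

### 2.1. On the grand coalition connectivity game and the position value

Throughout, $(N,L)$ is a connected graph without loops or parallel links, with $n=|N|\ge3$ and $m=|L|$. For a set $A$ of links, $c(A)$ denotes the number of components of $(N,A)$. The *grand coalition connectivity link game* is given by $r^L(A)=1$ if $c(A)=1$, and $r^L(A)=0$ otherwise.

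In each order of $L$, exactly one link has marginal contribution one. We call it the *pivot*. The Shapley value $Sh_a$ is the probability that $a$ is the pivot of a uniformly random order. Given positive individual weights $(w_i)_{i\in N}$, the *weighted position value* is

$$\pi_i^\omega=\sum_{j:\,ij\in L}\frac{w_i}{w_i+w_j}\,Sh_{ij}. \tag{1}$$

Equal weights give the position value $\pi$.

We write $|x|_1$ for the sum of the absolute entries of a vector, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable. Arithmetic operations, exponentials, logarithms and uniform random draws have unit cost.

### 2.2. On the random arrival of links

Let $H$ be a finite set of links on $N$, with parallel links allowed. Give its links independent exponential arrival times of mean one, and let $A_s^H$ be the set that has arrived by time $s$. Then $A^H_{s+s'}$ is distributed as the union of independent copies of $A^H_s$ and $A^H_{s'}$. For every real function $F$ on the subsets of $H$,

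$$\frac{d}{ds}\,\mathbb E F(A_s^H)=\sum_{e\in H}\mathbb E\big[F(A_s^H\cup\{e\})-F(A_s^H)\big]. \tag{2}$$

For a link $a$, not necessarily in $H$, let $g_a(A)$ indicate that its endpoints lie in different components of $(N,A)$. Put

$$f_a(A)=g_a(A)\,\mathbf 1\{c(A)=2\}.$$

The function $g_a$ is nonincreasing under inclusion, and $f_a\le g_a$. Define

$$k_H(s)=\mathbb E\,c(A_s^H),\qquad d_H(s)=\sum_{e\in H}\mathbb E\,g_e(A_s^H).$$

By (2), $k_H'=-d_H$. Since $d_H$ is nonincreasing,

$$(s'-s)\,d_H(s')\le k_H(s)\qquad(0\le s<s'). \tag{3}$$

When $H=L$ we omit it from the notation, and we write $p_a(s)=\mathbb E g_a(A_s)$. Let $\tau$ be the first time at which $(N,A_s)$ is connected, and let $R(s)=\mathbb P(\tau\le s)$.

The arrival order is uniformly random. If $a$ arrives at time $t$, it is the pivot exactly when $f_a(A_t\setminus\{a\})=1$. Also, $\mathbb E f_a(A_t)=e^{-t}\,\mathbb E f_a(A_t\setminus\{a\})$. Hence

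$$\mathbb P(a\text{ is the pivot},\ t_0\le\tau\le t_1)=\int_{t_0}^{t_1}\mathbb E f_a(A_t)\,dt. \tag{4}$$

### 2.3. On three inequalities

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) concerns a square-integrable function of finitely many independent variables. Its variance is at most the sum, over those variables, of its expected conditional variance given all the others.

The inequality of von Bahr and Esseen (1965) states that, for independent centered variables $Z_i$ and $1\le q\le2$,

$$\mathbb E\Big|\sum_i Z_i\Big|^q\le2\sum_i\mathbb E|Z_i|^q. \tag{5}$$

Finally, let $\operatorname{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\,\ln\mathbb EZ$ and $\chi(y)=y\ln y-y+1$. The set $A_s^H$ is distributed as the support of a Poisson process with intensity $s$ at each link. For it, the inequality of Wu (2000, Theorem 1.1) says that every positive function $F$ satisfies

$$\operatorname{Ent}\big(F(A_s^H)\big)\le s\sum_{e\in H}\mathbb E\left[F(A_s^H)\,\chi\!\left(\frac{F(A_s^H\cup\{e\})}{F(A_s^H)}\right)\right]. \tag{6}$$

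## 3. A whole-network approach to the estimation error

We seek a vector $\widehat{Sh}$ with

$$|\widehat{Sh}-Sh|_1\le\varepsilon. \tag{7}$$

Let $\hat\pi^\omega$ be obtained by substituting $\widehat{Sh}$ into (1). The two shares of each link add up to one, so

$$|\hat\pi^\omega-\pi^\omega|_1\le|\widehat{Sh}-Sh|_1 \tag{8}$$

for all individual weights. Thus (7) determines the total payoff of every group of links, and of every group of nodes, within $\varepsilon$.

**Example 3.1.** Let $(N,L)$ be vertex-transitive, for instance a cycle, so that $\pi_i=1/n$ for all $i$. When $n\ge1/\varepsilon$, the zero vector has error at most $\varepsilon$ in every component.

Now estimate $\pi$ by averaging the marginal contributions in $\ell$ permutations. Only the endpoints of the $\ell$ pivots receive anything. The estimate gives total mass one to a set whose true mass is at most $2\ell/n$, and hence

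$$|\hat\pi-\pi|_1\ge2-4\ell/n.$$

A total error of at most one therefore requires $\ell\ge n/4$, however the permutations are chosen. Since a pivot never occurs before position $n-1$, scanning these permutations takes $\Omega(n^2)$ link insertions. Generating them in full takes $\Omega(nm)$ steps.

We will instead generate slightly more than $n$ dependent samples that share most of their computation.

## 4. Estimating the position value by recursive contraction

Fix $\beta\in(0,1]$, and set

$$q=1+\beta,\qquad h=\lceil q\log_2n\rceil,\qquad u=-\ln(1-1/h).$$

Then $h\ge2$, $n^q\le2^h\le2n^q$ and $u\ge1/h$. Given times $0<t_0<t_1$, to be chosen later, one observation $X\in\mathbb R^L$ is produced as follows.

1. Draw $t$ uniformly from $[t_0,t_1]$.
2. Form $H$ by replacing each link of $L$ by an independent Poisson number of parallel copies, with mean $ht$.
3. Assign a set $B_x\subseteq H$ to each binary word $x$ of length at most $h$. The empty word receives the empty set. For any other word, let $x^-$ be $x$ without its last letter, and let $B_x$ be the union of $B_{x^-}$ and a fresh independent copy of $A^H_{u/h}$.
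4. For each word $x$ of length $h$ with $c(B_x)=2$, select one component $S_x$ by a fixed rule and draw an independent uniform sign $\xi_x$. Summing over these words, put $\phi_i=\sum_x\xi_x\mathbf 1\{i\in S_x\}$ for each $i\in N$.
5. Return $X_{ij}=(t_1-t_0)\,2^{-h}(\phi_i-\phi_j)^2$ for each $ij\in L$.

We first compute the mean. Let

$$Y_a=2^{-h}\sum_{|x|=h}f_a(B_x).$$

Given Steps 1–3, the difference $\phi_i-\phi_j$ is a sum of $2^hY_{ij}$ independent uniform signs. Consequently,

$$\mathbb E[X_a\mid\text{Steps 1–3}]=(t_1-t_0)Y_a,\qquad \mathbb E[X_a^2\mid\text{Steps 1–3}]\le3(t_1-t_0)^2Y_a^2. \tag{9}$$

Fix $t$ and average over $H$. By Poisson thinning, the set of links of $L$ having a copy in $A_s^H$ is distributed as $A_{ht(1-e^{-s})}$. For $s=u$ this is $A_t$. By (4),

$$\mathbb EX_a=\mathbb P(a\text{ is the pivot},\ t_0\le\tau\le t_1). \tag{10}$$

### 4.1. The error of an observation

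The first result limits how much an initial part of the arrival process reveals about a decreasing event. Nourdin et al. (2020, Theorem 1.4) prove the analogous bound for the Poisson Ornstein–Uhlenbeck semigroup. We adapt their argument to conditioning on the past.

**Proposition 4.1.** *Fix a finite set $H$ and a nonincreasing function $g:2^H\to\{0,1\}$. Let $T>0$ and $p=\mathbb Eg(A_T^H)$. For $\theta\in(0,1]$ and $\sigma>1$,*

$$\big\|\mathbb E[g(A_T^H)\mid A_{\theta T}^H]\big\|_\sigma\le p^{1/(1+(\sigma-1)\theta)}.$$

**Proof.** It suffices to bound the left side by $\|g(A_T^H)\|_{1+(\sigma-1)\theta}$ for every *positive* nonincreasing $g$. The statement then follows by adding a positive constant to $g$ and letting it tend to zero.

Put $G_s(B)=\mathbb E\,g(B\cup A^H_{T-s})$. This function is positive and nonincreasing in $B$, and $G_s(A_s^H)=\mathbb E[g(A^H_T)\mid A^H_s]$. By (2),

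$$\partial_sG_s(B)=-\sum_{e\in H}\big(G_s(B\cup\{e\})-G_s(B)\big).$$

For $s\in[\theta T,T]$, let $\gamma=\gamma(s)=1+(\sigma-1)\theta T/s$, so that $\gamma'=-(\gamma-1)/s$. Define

$$Z=G_s(A_s^H)^\gamma,\qquad y_e=\left(\frac{G_s(A_s^H\cup\{e\})}{G_s(A_s^H)}\right)^{\gamma}\in(0,1],\qquad \Phi(s)=\frac{\ln\mathbb EZ}{\gamma}.$$

Let $\psi(y)=y-1-\gamma(y^{1/\gamma}-1)$. Differentiating the law of $A_s^H$, the function $G_s$ and the exponent $\gamma$, and then applying (6), we get

$$\begin{aligned}
\gamma\,(\mathbb EZ)\,\Phi'(s)&=\sum_{e\in H}\mathbb E[Z\psi(y_e)]-\frac{\gamma-1}{\gamma s}\operatorname{Ent}(Z)\\
&\ge\sum_{e\in H}\mathbb E\Big[Z\Big(\psi(y_e)-\frac{\gamma-1}{\gamma}\chi(y_e)\Big)\Big].
\end{aligned}$$

The function $\psi-\frac{\gamma-1}{\gamma}\chi$ and its derivative vanish at $y=1$. Its second derivative is $\frac{\gamma-1}{\gamma}(y^{1/\gamma-2}-y^{-1})$, which is nonnegative on $(0,1]$. The function is therefore nonnegative there. Hence $\Phi(\theta T)\le\Phi(T)$, which is the required inequality. □

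Define the increasing function

$$\nu(p)=p+\sqrt{p/n}.$$

For $p,z\in[0,1]$,

$$n^{-z}p^{1/(1+z)}\le\nu(p). \tag{11}$$

Indeed, for $p>0$ the left side is at most $p\,(np)^{-z/(1+z)}$, and $0\le z/(1+z)\le1/2$.

**Proposition 4.2.** *For every $a\in L$, we have $\|X_a\|_q\le26\,h\,t_1\,\nu(p_a(t_0))$.*

**Proof.** First fix $t$ and $H$, and let $P=\mathbb E g_a(A_u^H)$. For $0\le\lambda\le h$, put

$$F_\lambda(B)=\mathbb E f_a\big(B\cup A^H_{u(1-\lambda/h)}\big),\qquad M_\lambda=2^{-\lambda}\sum_{|x|=\lambda}F_\lambda(B_x).$$

Then $0\le M_0\le P$ and $M_h=Y_a$. For $\lambda\ge1$,

$$M_\lambda-M_{\lambda-1}=2^{-\lambda}\sum_{|x|=\lambda}Z_x,\qquad Z_x=F_\lambda(B_x)-F_{\lambda-1}(B_{x^-}).$$

Given the sets assigned to shorter words, the $Z_x$ are independent and centered. Each $B_x$ is distributed as $A^H_{u\lambda/h}$, and $0\le f_a\le g_a$. With $z=\beta\lambda/h$, Proposition 4.1 gives

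$$\|Z_x\|_q\le2\|F_\lambda(B_x)\|_q\le2P^{1/(1+z)}.$$

Apply (5) conditionally, and then use $2^{h/q}\ge n$ and (11):

$$\|M_\lambda-M_{\lambda-1}\|_q\le4\cdot2^{-\lambda\beta/q}P^{1/(1+z)}\le4n^{-z}P^{1/(1+z)}\le4\nu(P).$$

Summing over $\lambda$ yields

$$\big(\mathbb E[Y_a^q\mid t,H]\big)^{1/q}\le5h\,\nu(P). \tag{12}$$

Next keep $t$ fixed and average over $H$. We have $\mathbb EP=p_a(t)$. To bound $\mathbb EP^2$, take two copies of $A_u^H$ that are independent given $H$. For each link of $L$, count its parallel copies lying in both sets, only in the first, and only in the second. All these counts are independent Poisson variables, with respective means $t/h$, $t-t/h$ and $t-t/h$. Thus the two sets project onto $L$ as two arrival processes that coincide until time $t/h$ and then continue independently until time $t$. By Proposition 4.1, (11) and $n^{1/h}\le2$,

$$\|P\|_2=\big\|\mathbb E[g_a(A_t)\mid A_{t/h}]\big\|_2\le p_a(t)^{1/(1+1/h)}\le2\nu(p_a(t)).$$

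Since $q\le2$,

$$\|\nu(P)\|_q\le\|P\|_2+\sqrt{\mathbb EP/n}\le3\nu(p_a(t))\le3\nu(p_a(t_0)).$$

With (12), this gives $\|Y_a\|_q\le15h\,\nu(p_a(t_0))$, also after averaging over $t$. Finally, (9) implies $\|X_a\|_q\le\sqrt3\,t_1\|Y_a\|_q$, and $15\sqrt3<26$. □

### 4.2. The number of components

The next result bounds the number of components at any time in terms of their number at a later time. Differential inequalities for random contraction are used by Gupta et al. (2022), and a convexity estimate like the one below appears in Cen et al. (2025, Lemma 3.6).

**Proposition 4.3.** *For $t>0$ and $\theta\in[0,1]$, we have $k(\theta t)\le k(t)\,n^{\sqrt{1-\theta}}$.*

**Proof.** Let $0\le s<t$. For a component $S$ of $(N,A_s)$, let $b(S)$ be the number of links of $L$ leaving $S$. Given $A_s$, the set $S$ is still a component at time $t$ with probability $e^{-(t-s)b(S)}$. Moreover,

$$\mathbb E\sum_S1=k(s),\qquad\mathbb E\sum_Sb(S)=2d(s).$$

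Jensen's inequality for the probability measure $k(s)^{-1}\,\mathbb E\sum_S$ gives

$$k(t)\ge\mathbb E\sum_Se^{-(t-s)b(S)}\ge k(s)\exp\!\left(-2(t-s)\frac{d(s)}{k(s)}\right).$$

Set $y(s)=\ln(k(s)/k(t))$. Since $y'=-d/k$, we have shown that $y+2(t-s)y'\le0$. Hence $y(s)/\sqrt{t-s}$ is nonincreasing on $[0,t)$. As $y(0)\le\ln n$, the result follows. □

We now bound the sum of the quantities in Proposition 4.2, starting from a time at which connectivity is not too unlikely. Karger (2020) studies related behavior near the connectivity threshold.

**Proposition 4.4.** *Suppose that $0<\rho\le R(t_0)<1/2$. Then*

$$t_0\le2\ln n,\qquad k(t_0)\le\frac{13\ln^2n}{\rho},\qquad t_0\sum_{a\in L}\nu(p_a(t_0))\le\frac{40\ln^4n}{\rho}.$$

**Proof.** All links arrive by time $\ln(2m)$ with probability at least $1/2$. Hence $t_0\le\ln(2m)\le2\ln n$.

For $t\ge t_0$, we have $c(A_t)=1$ with probability at least $\rho$. Together with the Efron–Stein inequality, this gives

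$$\rho\,(k(t)-1)^2\le\operatorname{Var}c(A_t)\le\sum_{a\in L}(1-e^{-t})\,p_a(t)\le-t\,k'(t).$$

Since $k(t)>1$, the derivative of $1/(k(t)-1)$ is at least $\rho/t$. Therefore

$$k(t)\le1+\frac1{\rho\ln(t/t_0)}\qquad(t>t_0).$$

Take $\eta=1/\ln^2n<1$ and $t_\pm=(1\pm\eta)t_0$. Then $k(t_+)\le3/(\rho\eta)$. Since $1-t_-/t_+\le2\eta$, Proposition 4.3 gives

$$k(t_-)\le e^{\sqrt2}\,k(t_+)\le\frac{13}{\rho\eta}.$$

This proves the bound on $k(t_0)$. By (3), it also gives

$$t_0\,d(t_0)\le\frac{k(t_-)}{\eta}\le\frac{13\ln^4n}{\rho}. \tag{13}$$

It remains to control the square roots in $\nu$. Put $J=\lceil6\log_2n\rceil$ and

$$L'=\{a\in L:\ p_a(t_0/J)>1/2\}.$$

By (3) with $s=0$, we have $|L'|\le2d(t_0/J)\le2nJ/t_0$. The set $A_{t_0}$ is distributed as the union of $J$ independent copies of $A_{t_0/J}$, and $g_a$ is nonincreasing. Thus, for $a\notin L'$,

$$p_a(t_0)\le p_a(t_0/J)^J\le n^{-6}.$$

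Using $\sqrt{p/n}\le p+1/n$ on $L'$, we obtain

$$t_0\sum_{a\in L}\nu(p_a(t_0))\le2t_0\,d(t_0)+2J+t_0\,m\,n^{-3}\le\frac{26\ln^4n}{\rho}+2J+1.$$

Since $2J+1\le21\ln n$ and $\rho<1/2$, the last bound follows. □

### 4.3. The running time and the sample size

**Proposition 4.5.** *One observation $X$ can be generated in expected time*

$$O\big(m(1+ht_1)+h^3\,k(t_0)\,n^{5/4+\beta}\big).$$

**Proof.** Steps 1, 2 and 5 take expected time $O(m(1+ht_1))$.

In Step 3, store for each word $x$ only the contracted multigraph $H_x$. Its nodes are the components of $(N,B_x)$, and its links are the links of $H$ joining different components. To obtain $H_x$ from $H_{x^-}$, select each link independently with probability $1-e^{-u/h}$, contract the selected links, and discard loops. Record where each node goes. This takes time linear in the size of $H_{x^-}$, counting both nodes and links.

Step 4 is performed in reverse. For a word of length $h$ with two components, give $S_x$ the number $\xi_x$ and the other component zero. For all other words of length $h$, give every component zero. For a shorter word $x$, give each node of $H_x$ the sum of the numbers at its images in $H_{x0}$ and $H_{x1}$. The numbers obtained for the empty word are the $\phi_i$.

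Steps 3 and 4 thus take time linear in the total size of the $H_x$. The empty word contributes at most $n+mht_1$ in expectation.

Fix $t$ and a length $\lambda\ge1$, and let $\theta=(\lambda-1)/h$. By (3) and $u\ge1/h$, the expected size of $H_x$ for $|x|=\lambda$, given $H$, is

$$k_H(u\lambda/h)+d_H(u\lambda/h)\le(1+h^2)\,k_H(\theta u).$$

By concavity, $h(1-e^{-\theta u})\ge\theta$. Poisson thinning and Proposition 4.3 therefore give

$$\mathbb E\,k_H(\theta u)=k\big(ht(1-e^{-\theta u})\big)\le k(\theta t)\le k(t_0)\,n^{\sqrt{1-\theta}}.$$

There are $2^\lambda\le4n^{q\theta}$ words of length $\lambda$, and

$$q\theta+\sqrt{1-\theta}=\beta\theta+\frac54-\Big(\sqrt{1-\theta}-\frac12\Big)^2\le\beta+\frac54.$$

Summing over the $h$ lengths completes the proof. □

We can now prove the main result.

**Theorem 4.6.** *There is an absolute constant $C$ and a randomized algorithm with the following property. Given a connected simple graph $(N,L)$ with $n\ge3$, and parameters $\varepsilon\in(0,1/2]$, $\alpha\in(0,1)$ and $\beta\in(0,1]$, it returns an estimate $\widehat{Sh}$ of the Shapley value of the grand coalition connectivity link game such that*

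$$\mathbb P\big(|\widehat{Sh}-Sh|_1>\varepsilon\big)\le\alpha.$$

*Its running time is*

$$O\Big(\big(m+n^{5/4+\beta}\big)\,\big(\varepsilon^{-1}\ln n\big)^{C/\beta}\,\ln^2(2/\alpha)\Big).$$

**Proof.** Put $\Lambda=\varepsilon^{-1}\ln n\ge2$, $\delta=\varepsilon/9$ and $\rho=\delta/80$. We first describe a run whose error is at most $\varepsilon/3$ with probability at least $0.8$.

*Choice of the times.* Draw $K=\lceil3/\delta\rceil$ independent copies of $\tau$, each in time $O(m\ln n)$ by Kruskal's algorithm. Let $t_0$ be their minimum, and set

$$t_1=t_0\,\big\lceil\rho^{-1}\ln(1/\delta)\big\rceil.$$

Since $R$ is continuous, $R(t_0)$ is the minimum of $K$ independent uniform variables on $[0,1]$. Hence

$$\rho\le R(t_0)\le\delta \tag{14}$$

except with probability at most $K\rho+e^{-3}\le0.1$. Condition on a value of $t_0$ satisfying (14). Proposition 4.4 then applies.

*Bias.* The set $A_{t_1}$ is distributed as the union of $t_1/t_0$ independent copies of $A_{t_0}$. Thus $1-R(t_1)\le(1-\rho)^{t_1/t_0}\le\delta$. By (10),

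$$|\mathbb EX-Sh|_1=R(t_0)+1-R(t_1)\le2\delta.$$

*Sampling error.* Let $\bar X$ be the mean of $\ell$ independent observations. By (5) and $q\le2$,

$$\mathbb E|\bar X_a-\mathbb EX_a|\le4\ell^{-\beta/q}\|X_a\|_q\le4\ell^{-\beta/2}\|X_a\|_q.$$

Propositions 4.2 and 4.4 give

$$\mathbb E|\bar X-\mathbb EX|_1\le104\,h\,\frac{t_1}{t_0}\cdot\frac{40\ln^4n}{\rho}\,\ell^{-\beta/2}=O\big(\delta^{-3}\ell^{-\beta/2}\ln^5n\big).$$

For a large enough absolute constant $C_1$, the choice $\ell=\lceil(C_1\Lambda^5)^{2/\beta}\rceil$ makes this at most $\delta/20$. By Markov's inequality, $|\bar X-Sh|_1\le3\delta=\varepsilon/3$ except with probability $0.05$.

*Time.* By Proposition 4.4, the quantities $h$, $t_1$ and $k(t_0)$ are all at most $\Lambda^{O(1)}$. By Proposition 4.5, the expected time of the run is at most $(m+n^{5/4+\beta})\Lambda^{C_2/\beta}$ for an absolute constant $C_2$. Whether or not (14) holds, stop the run and return zero if it exceeds twenty times this bound. Otherwise return $\bar X$. Stopping adds at most $0.05$ to the failure probability, which is therefore at most $0.2$ in total.

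*Confidence.* We use a standard selection rule (see Hsu & Sabato, 2016). Perform $I=\lceil6\ln(1/\alpha)\rceil$ independent runs. Return an output that lies within distance $2\varepsilon/3$ of more than half of the outputs, or zero if none does.

By Hoeffding's inequality, more than half of the runs succeed, except with probability $e^{-0.18I}\le\alpha$. In that case every successful output qualifies. Any qualifying output is within $2\varepsilon/3$ of a successful one, and hence within $\varepsilon$ of $Sh$. The selection takes time $O(mI^2)$. □

## 5. Rankings based on the estimated position value

One execution serves all choices of individual weights, including weights chosen after seeing the estimate. Each choice costs only $O(m)$ further operations.

**Corollary 5.1.** *In the setting of Theorem 4.6, with probability at least $1-\alpha$, the following statements hold simultaneously for all positive individual weights.*

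1. *The estimate satisfies $|\hat\pi^\omega-\pi^\omega|_1\le\varepsilon$.*
2. *At most $\sqrt\varepsilon\,n$ nodes have an error greater than $\sqrt\varepsilon/n$.*
3. *For every $s\le n$, the first $s$ nodes of the estimated ranking have a total true value within $\varepsilon$ of the largest total of any $s$ nodes.*

*The same statements hold for links, with $Sh$ and $m$ in place of $\pi^\omega$ and $n$.*

**Proof.** The first statement follows from (8), and it implies the second. For the third, let $\hat S$ consist of the first $s$ nodes of the estimated ranking, and let $S$ be any set of $s$ nodes. The estimated total of $\hat S$ is at least that of $S$. Hence

$$\sum_{i\in S}\pi_i^\omega-\sum_{i\in\hat S}\pi_i^\omega\le\sum_{i\in S\triangle\hat S}|\hat\pi_i^\omega-\pi_i^\omega|\le\varepsilon.$$

The argument for links is the same. □

**Corollary 5.2.** *For fixed $\varepsilon$ and $\alpha$, the estimate in Theorem 4.6 can be obtained in time $m^{1+o(1)}+n^{5/4+o(1)}$. If $m\ge n^{5/4+\beta}$ for a fixed $\beta\in(0,1]$, it can be obtained in time $m(\ln n)^{O(1)}$.*

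**Proof.** For the first statement, take $\beta=\sqrt{\ln\ln n/\ln n}$. Both $n^\beta$ and $(\varepsilon^{-1}\ln n)^{C/\beta}$ are then $n^{o(1)}$. The second statement is immediate. □

On sparse networks, the procedure does have superlinear cost.

**Example 5.3.** Fix $\varepsilon$, and take $z$ cycles of length $z$ that share one node and are otherwise disjoint. Then $n\sim m=z^2$. Disconnection requires two missing links in one cycle, so

$$1-R\big(\tfrac32\ln z\big)\le z\binom z2z^{-3}<\frac12.$$

Any $t_0$ satisfying (14) is therefore less than $\frac32\ln z$. With probability $\Omega(1/\ln n)$, Step 1 gives $t\le t_0+1$.

Fix $\theta\in(0,2/3)$. For such $t$ and large $z$, a word of length $\lfloor\theta h\rfloor$ corresponds to an arrival time in $L$ of at most $\theta t\,hu\le\ln z$, because $hu\to1$. At time $\ln z$, each cycle lacks at least two links with probability bounded away from zero. Each of these $\Omega(n^\theta)$ words thus has $\Omega(z)$ components in expectation. Letting $\theta$ approach $2/3$, we see that the implementation in Proposition 4.5 takes expected time at least $n^{7/6-o(1)}$ on this family.

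## 6. Concluding remarks

For the grand coalition connectivity game, the whole position value and the Shapley values of all links can be estimated with any fixed total error in time $m^{1+o(1)}+n^{5/4+o(1)}$. This is almost linear when $m\ge n^{5/4}$, and it avoids the quadratic cost of permutation sampling on sparse networks.

The result is asymptotic. The powers of $\ln n$ and $1/\varepsilon$ are large, and we claim no practical gain on networks as small as those studied by Algaba and Saavedra-Nieves (2024). The guarantee concerns total error, so it does not determine the order of nodes whose values are nearly equal.

Two questions remain open. The first is whether almost-linear time is possible on all networks; by Example 5.3, this would require a change of procedure. The second is whether a subquadratic bound holds for the additive weighted connectivity game. Its marginal contributions can occur while the network still has many components, so the argument of Section 4.2 does not cover it.
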